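\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\G}{{\bf G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ol}{\overline}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\test}{\mathsf{test}}

\begin{document}

\title{Growth of Local Controllers with Buffer Capacity under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor localization under partial observation, due to Zhang, Cai and Wonham, builds local controllers from uncertainty sets, of which there may be exponentially many. In this paper, we fix the plant and ask how the controllers grow with the capacity $B$ of the buffers they protect, where buffers are marked when empty. For the supremal controllable and relatively observable behavior, we show that the number of uncertainty sets is polynomial in $B$, and within a constant factor of the size of the smallest monolithic supervisor. Further, we determine all values of the exponent $\limsup \log(\text{size})/\log B$ for lines made of a cyclic producer, one buffer and a one-state consumer, in which only the uncontrollable deposit event is unobservable. The exponents of smallest local controllers are exactly the nonnegative reals that are upper limits of computable rational sequences. Those of smallest monolithic supervisors are exactly such reals in $\{0,1\}\cup[2,\infty)$. Thus one missing sensor can lead to a local controller of $\Theta(B^{\pi})$ states, while full observation always gives $O(B)$. Whether growth stays linear is undecidable.
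\end{abstract}

\section{Introduction}

In \cite{CW10} Cai and Wonham introduced {\it supervisor localization}, which replaces a monolithic supervisor of a discrete-event system (DES) by local controllers. In \cite{ZCW} Zhang, Cai and Wonham extended it to partial observation. They compute the supremal controllable and {\it relatively observable} behavior \cite{CZW15}, form its uncertainty sets, and merge these sets to get one controller for each controllable event. In their Transfer Line example the controllers are essentially counters of workpieces, and hiding an event makes one of the counters larger. Their general bound on such an increase is exponential in the size of the supervisor, and so in the buffer capacity.

In this paper, we ask what a missing sensor costs when the machines are fixed and the capacity $B$ grows. With one buffer and full observation, $O(B)$ states suffice for every controller. We use the standard buffer specification \cite{WC19}: no overflow, no underflow, and marking only when the buffer is empty. The size of a controller is the number of states it needs for its enabling and disabling decisions.

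Our first result is that, for a fixed plant and a fixed number of buffers, the exponential never occurs (Theorem~\ref{thm:poly}). Nonblockingness forces two lookalike strings that reach the same plant state to leave the same buffer contents, so there are only polynomially many uncertainty sets. The same argument shows that supervisor reduction gains at most a constant factor.

The main contribution is a complete list of the growth exponents for {\it lines}. A line consists of a producer that works in cycles, one buffer, and a one-state consumer; every event is observable except the uncontrollable deposit into the buffer. The smallest monolithic supervisor of a line has bounded size, linear size, or at least quadratic size for infinitely many $B$ (Theorem~\ref{thm:gap}). Apart from these gaps, the only restriction on its exponent is that it be the upper limit of a computable sequence. For a local controller the gaps disappear and this restriction alone remains (Theorem~\ref{thm:main}). Five events suffice to realize every exponent, and also exact orders such as $\Theta(B^{\sqrt2})$ and $\Theta(B^{\pi})$. No algorithm can tell whether a given line has linear growth (Corollary~\ref{cor:undec}).

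Earlier work on supervisor size addresses different questions. Finding a smallest supervisor is NP-hard \cite{SW04}. Su \cite{Su16} showed that, for the same controlled behavior, full observation never requires a larger reduced supervisor than partial observation. Exponential state bounds for operations involving projection \cite{Wong98,Mas17} are worst cases over all automata of a given size. As far as we know, the growth with capacity for one partially observed plant has not been determined before.

We note that several of our tools come from quantitative games and weighted automata. The closest work is that of Degorre et al.\ \cite{DDGRT10} on energy games with imperfect information. They represent knowledge by a map from states to resource levels, and prove that the existence of a sufficient initial credit is undecidable. Storing counters in the weights of lookalike runs is an idea of that work and of \cite{ABK11}. There, a false zero test only changes the weights. Here it causes blocking, so the closed loop contains only correct computations, and this is what allows us to count states. Our Lemma~\ref{lem:content} resembles a basic property of functional transducers, and our shapes are the normalized sets of weighted determinization \cite{Chof77,Mohri97}; that determinization problem is now known to be decidable \cite{AAS25}. The form of our answer recalls Bergman's gap in Gelfand--Kirillov dimension \cite{KL00} and the description of entropies by a computability condition in \cite{HM10}, but neither result is used.

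The paper is organized in the following way. Section II fixes notation and formulates the problem. Section III proves the polynomial bound, and Section IV the gap for lines. Section V constructs lines with prescribed growth and proves the main result. Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Supervisory Control of Buffers under Partial Observation}

The plant is a nonblocking generator $\G=(Q,\Sigma,\delta,q_0,Q_m)$ with closed behavior $L(\G)$ and marked behavior $L_m(\G)$. We write $\delta(q,s)!$ if $\delta(q,s)$ is defined, and $\ol K$ for the prefix closure of $K$. The controllable events form $\Sigma_c$, the observable events form $\Sigma_o$, and $P:\Sigma^*\to\Sigma_o^*$ is the natural projection. Strings with equal projections are {\it lookalike}.

A language $K\subseteq L_m(\G)$ is {\it controllable} if $\ol K(\Sigma\setminus\Sigma_c)\cap L(\G)\subseteq\ol K$. For $K\subseteq C\subseteq L_m(\G)$, it is {\it $C$-observable} \cite{CZW15} if for all lookalike $s,s'$ and all $\sigma\in\Sigma$,
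\begin{align}
s\sigma\in\ol K,\ s'\in\ol C,\ s'\sigma\in L(\G)\ &\Rightarrow\ s'\sigma\in\ol K, \label{eq:ro1}\\
s\in K,\ s'\in\ol C\cap L_m(\G)\ &\Rightarrow\ s'\in K. \label{eq:ro2}
\end{align}
Both properties are preserved by union.

There are $r$ buffers. Each event $\sigma$ changes their contents by a vector $c(\sigma)\in\mathbb Z^r$, and $c$ is extended additively to strings. For capacity $B$, the legal behavior is
\[
C_B:=\{s\in L_m(\G)\mid c(s)=0,\ c(s')\in[0,B]^r\text{ for every prefix }s'\text{ of }s\}.
\]
Let $K_B$ be the supremal controllable and $C_B$-observable sublanguage of $C_B$. This is the behavior to be localized, as in \cite{ZCW}.

\subsection{Formulation of Controller Growth Problem}

Let $\alpha\in\Sigma_c$. A {\it local controller} for $\alpha$ consists of a finite state set $Y$, an initial state $y_0$, a total transition function $\eta:Y\times\Sigma_o\to Y$, and a map $\psi_\alpha:Y\to\{0,1\}$, such that for all $s\in\ol{K_B}$ with $s\alpha\in L(\G)$,
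\begin{equation}\label{eq:loc}
\psi_\alpha(\eta(y_0,Ps))=1\ \Leftrightarrow\ s\alpha\in\ol{K_B}.
\end{equation}
This is the partial-observation local controller of \cite{ZCW} in another format. A generator in a solution of their localization problem is converted by setting $\psi_\alpha=1$ where $\alpha$ is defined and filling in missing transitions with selfloops. Conversely, one obtains a generator by allowing $\alpha$ only where $\psi_\alpha=1$, as a selfloop if $\alpha\notin\Sigma_o$. As in their definition, an individual controller is not required to carry the marking.

A {\it monolithic supervisor} is a triple $(Y,y_0,\eta)$ with a map $\psi_\alpha$ satisfying (\ref{eq:loc}) for every $\alpha\in\Sigma_c$. Let $\ell_\alpha(B)$ and $m(B)$ be the least numbers of states of a local controller for $\alpha$ and of a monolithic supervisor. Both equal 1 if $K_B=\emptyset$. The {\it exponent} of a function $f\geq1$ is
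\[
\limsup_{B\to\infty}\frac{\log f(B)}{\log B}.
\]

We now state the {\it Controller Growth Problem}: for fixed $\G$, $\Sigma_c$, $\Sigma_o$ and $c$, bound $\ell_\alpha(B)$ and $m(B)$ as functions of $B$, and determine which exponents they can have.

Under full observation $m(B)\leq|Q|(B+1)^r$, since it is enough to record the plant state and the contents.

\section{Polynomial Bound on Controller Size}

In this section the plant and the sets $\Sigma_c,\Sigma_o$ are arbitrary. We assume $K_B\neq\emptyset$ and abbreviate $K=K_B$, $C=C_B$.

\subsection{Uncertainty Set}

For $s\in L(\G)$ put $x(s):=(\delta(q_0,s),c(s))$. The {\it uncertainty set} of an observation $w\in P\ol K$ is
\[
U(w):=\{x(s)\mid s\in\ol K,\ Ps=w\}.
\]
Let $\U_B$ be the family of these sets, and let $z(B):=|\U_B|$.

\begin{lemma}\label{lem:content}
Let $s,s'\in\ol K$ lead to the same plant state. Suppose that $Ps=Ps'$, or that $Ps$ and $Ps'$ lead some monolithic supervisor to the same state. Then $c(s)=c(s')$.
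\end{lemma}

\begin{proof}
Choose $t$ with $st\in K$. We show by induction that $s't'\in\ol K$ for every prefix $t'$ of $t$. Let $t'\sigma$ be a prefix of $t$, with $s't'\in\ol K$. The plant states agree, so $s't'\sigma\in L(\G)$. If $\sigma\notin\Sigma_c$, controllability gives $s't'\sigma\in\ol K$. If $\sigma\in\Sigma_c$, the same follows from $st'\sigma\in\ol K$, by (\ref{eq:ro1}) in the first case and by (\ref{eq:loc}) in the second.

Since $c(t)=-c(s)$, we get $0\leq c(s't)=c(s')-c(s)$ in every coordinate. Now exchange $s$ and $s'$.
\end{proof}

Relative observability also involves strings of $\ol C\setminus\ol K$, which $U(w)$ does not record. Nevertheless the uncertainty set determines all future control actions.

\begin{lemma}\label{lem:future}
Let $s,s'\in\ol K$ satisfy $x(s)=x(s')$ and $U(Ps)=U(Ps')$. Then $st\in K\Leftrightarrow s't\in K$ for all $t\in\Sigma^*$.
\end{lemma}

\begin{proof}
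We use two facts.

(a) Two strings of $\ol C$ with the same value of $x$ have the same continuations in each of $C$, $\ol C$, $L(\G)$ and $L_m(\G)$. This is immediate from the definition of $C$.

(b) If $p\in\ol C$ is empty or ends with an observable event, and $Pp\in P\ol K$, then $p\in\ol K$. Indeed, if $p=p_1\sigma$, there is $p_2\sigma\in\ol K$ with $Pp_2=Pp_1$, and (\ref{eq:ro1}) applies.

Call $(p,p')$ {\it matched} if $p,p'\in\ol K$, $Pp=Ps$, $Pp'=Ps'$ and $x(p)=x(p')$. Put
\[
K':=K\cup\{p't\mid (p,p')\text{ is matched and }pt\in K\}.
\]
By (a), $K'\subseteq C$. Its closure consists of $\ol K$ and the strings $p't$ with $(p,p')$ matched and $pt\in\ol K$. Hence $K'$ is controllable, by (a) and controllability of $K$.

We check that $K'$ is $C$-observable. Since $K$ is, we need only treat (\ref{eq:ro1}) with first string $p't\sigma$, where $pt\sigma\in\ol K$, and (\ref{eq:ro2}) with first string $p't$, where $pt\in K$. Let $s^*\in\ol C$ look like $p't$. Write $s^*=p_1't_1$, where $p_1'$ is the shortest prefix with projection $Ps'$. By (b), $p_1'\in\ol K$. Since $U(Ps)=U(Ps')$, there is $p_1$ such that $(p_1,p_1')$ is matched. The string $p_1t_1$ lies in $\ol C$ by (a), and it looks like $pt$.

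In the case of (\ref{eq:ro1}), $s^*\sigma\in L(\G)$ gives $p_1t_1\sigma\in L(\G)$, hence $p_1t_1\sigma\in\ol K$, hence $s^*\sigma\in\ol{K'}$. In the case of (\ref{eq:ro2}), $s^*\in L_m(\G)$ gives $p_1t_1\in L_m(\G)$, hence $p_1t_1\in K$, hence $s^*\in K'$.

By supremality $K'=K$. As $(s,s')$ is matched, $st\in K$ implies $s't\in K$. The converse follows by symmetry.
\end{proof}

\subsection{Size Bounds and Transfer Line Example}

\begin{theorem}\label{thm:poly}
If $K_B\neq\emptyset$, then
\begin{gather}
2^{-|Q|}\,z(B)\ \leq\ m(B)\ \leq\ z(B)\ \leq\ \big(1+(B+1)^r\big)^{|Q|}, \label{eq:poly}\\
\ell_\alpha(B)\ \leq\ m(B)\ \leq\ \prod_{\sigma\in\Sigma_c}\ell_\sigma(B)\qquad(\alpha\in\Sigma_c). \label{eq:prod}
\end{gather}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:content}, each uncertainty set is the graph of a partial function from $Q$ to $[0,B]^r$. This gives the last inequality of (\ref{eq:poly}).

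By Lemma~\ref{lem:future}, for $\sigma\in\Sigma_o$ the set $U(w)$ determines whether $w\sigma\in P\ol K$, and if so it determines $U(w\sigma)$. It also determines whether $s\alpha\in\ol K$ for some $s$ with $Ps=w$. Put $\psi_\alpha(U(w))=1$ exactly in that case. Then (\ref{eq:loc}) follows from (\ref{eq:ro1}), so $\U_B$ is the state set of a monolithic supervisor, and $m(B)\leq z(B)$.

Next take any monolithic supervisor. For each $U\in\U_B$ choose $w$ with $U(w)=U$. Assign to $U$ the state $\eta(y_0,w)$ together with the set of plant states that occur in $U$. By Lemma~\ref{lem:content} this assignment is injective, so $z(B)\leq2^{|Q|}m(B)$.

Finally, a monolithic supervisor is a local controller for each event, and the product of local controllers for all controllable events is a monolithic supervisor. This gives (\ref{eq:prod}).
\end{proof}

The uncertainty sets in \cite{ZCW} are sets of states of a recognizer of $K$. If that recognizer is state-minimal, Lemma~\ref{lem:future} shows that the set belonging to $w$ is determined by $U(w)$. So the controllers computed in \cite{ZCW}, marking included, also have at most $z(B)$ states.

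If the contents of lookalike plant strings differ by at most a constant $D$ in each coordinate, then
\[
z(B)\leq(B+1)^r\big(1+(D+1)^r\big)^{|Q|},
\]
because a set is given by its least contents and the excess at each plant state. This explains the Transfer Line of \cite{ZCW}. Its first buffer is filled by events 2 and 8 and emptied by 3, and its second is filled by 4 and emptied by 5. The number of 3's exceeds the number of 4's by 0 or 1, and the number of 5's exceeds the total number of 6's and 8's by 0 or 1. So $D=1$ for both unobservable sets $\{3,6\}$ and $\{1,3,5\}$ studied there, and the bound has the same order in $B$ as under full observation.

\section{Lines with One Missing Sensor}

\begin{definition}\label{def:line}
A {\it line} is a plant with one buffer that is the synchronous product of two agents with disjoint alphabets.

(i) The {\it consumer} has one state, with a selfloop labeled by a controllable and observable event $\beta$, and $c(\beta)=-1$.

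(ii) The {\it producer} has an uncontrollable and unobservable event $u$, the {\it deposit}, with $c(u)=1$. Its other events are observable and have $c(\sigma)=0$.

(iii) The producer works in cycles. Its only marker state is $q_0$, and there is an observable event $\omega$ such that its transitions into $q_0$ are exactly those labeled $\omega$.
\end{definition}

\subsection{Viable Families}

For $U\subseteq Q\times\mathbb Z$, let $U+h$ be the result of adding $h$ to every content. For $\sigma\in\Sigma_o$ put
\[
U\cdot\sigma:=\{(\delta(q,\sigma u^i),\,b+c(\sigma)+i)\mid (q,b)\in U,\ i\geq0,\ \delta(q,\sigma u^i)!\},
\]
and extend this to strings. The operation commutes with shifts. Call $U$ {\it closed} if $(q,b)\in U$ and $\delta(q,u)!$ imply $(\delta(q,u),b+1)\in U$; in that case $U\cdot\beta=U-1$. The sets
\[
R(w):=\{x(s)\mid s\in L(\G),\ Ps=w\}
\]
are closed, and $R(w)=R(\epsilon)\cdot w$.

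\begin{definition}
A family $\V$ of nonempty closed subsets of $Q\times[0,B]$ is {\it $B$-viable} if every $U\in\V$ has the following properties.

(V1) If $\sigma\in\Sigma_o\setminus\Sigma_c$ and $U\cdot\sigma\neq\emptyset$, then $U\cdot\sigma\in\V$.

(V2) For each $(q,b)\in U$ there is a string $t$ with $\delta(q,t)=q_0$ and $b+c(t)=0$, such that $U\cdot Pt'\in\V$ for every prefix $t'$ of $t$.

An observation $w$ {\it stays in} $\V$ if $R(w')\in\V$ for every prefix $w'$ of $w$.
\end{definition}

\begin{lemma}\label{lem:viable}
For a line, the following hold.

(i) If $s\in L(\G)$ and $Ps\in P\ol{K_B}$, then $s\in\ol{K_B}$. Hence $U(w)=R(w)$ for $w\in P\ol{K_B}$, and $\U_B$ is $B$-viable.

(ii) If $w$ stays in some $B$-viable family, then $w\in P\ol{K_B}$.
\end{lemma}

\begin{proof}
(i) Use induction on the length of $s$. If the last event is $u$, apply controllability. Otherwise it is observable, and (\ref{eq:ro1}) applies as in fact (b) above. Now (V1) for $\U_B$ follows from controllability, and (V2) holds because each string of $\ol{K_B}$ extends to one of $K_B$.

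(ii) Let $L$ consist of the strings of $L(\G)$ whose projections stay in the family, and put $K:=\{s\in L\mid x(s)=(q_0,0)\}$. Then $K\subseteq C_B$. By (V2) we have $\ol K=L$, and by (V1) $K$ is controllable. Condition (\ref{eq:ro1}) holds because membership of a plant string in $L$ depends only on its projection. For (\ref{eq:ro2}), let $s\in K$ and let $s'\in L_m(\G)$ look like $s$. Then $s'\in L$, so $s't\in K$ for some $t$. The lookalike plant string $st$ is in $L$, whence $0\leq c(st)=-c(s')$ and $s'\in K$. Therefore $K\subseteq K_B$. Since $R(w)\neq\emptyset$, we have $w\in PL\subseteq P\ol{K_B}$.
\end{proof}

In particular $\U_B\subseteq\U_{B+1}$, so $z$ is nondecreasing.

For example, we show that the degree $|Q|$ in (\ref{eq:poly}) for $r=1$ is optimal to within 2, even for a local controller. Let $d\geq2$ and $Q=\{q_0,p,1,\dots,d\}$. The producer has the transitions
\begin{align*}
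u&:\ p\to1, & \omega&:\ 1\to q_0,\qquad \rho:\ 1\to2\to\cdots\to d\to1,\\
\sigma_1&:\ q_0\to p,\ 1\to p,\ i\to i\ (2\leq i\leq d), & \sigma_2&:\ p\to2,\ i\to i\ (1\leq i\leq d,\ i\neq2),
\end{align*}
and all its events except $u$ are controllable. Take the singletons $\{(q_0,b)\}$, $0\leq b\leq B$, and all nonempty closed subsets of $(Q\setminus\{q_0\})\times[0,B]$ with at most one content per state. This family is $B$-viable: an element is completed by moving it to state 1, executing $\omega$, and emptying the buffer.

The observation $(\sigma_1\sigma_2\rho^{d-1})^{d-1}$ puts content 0 at state 1 and content 1 at states $2,\dots,d$. Continuing with $\sigma_1\rho$ and $\rho$ produces every assignment of contents from $[1,B]$ to these $d$ states. Suppose two assignments give contents $b<b'$ to some state. Rotate that state to 1 and observe $\omega\beta^b$. Then $\beta$ is disabled in the first case and enabled in the second. Hence $\ell_\beta(B)\geq B^{|Q|-2}$.

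\subsection{Gap between Linear and Quadratic Growth}

The {\it shape} of a set is its shift with least content 0. Its {\it span} is the difference between its greatest and least contents. Let $n(B)$ be the number of shapes of sets in $\U_B$.

\begin{lemma}\label{lem:shift}
For a line, $z(B)\leq(B+1)\,n(B)$. If some string of $K_{B_0}$ contains a deposit, then $z(2B)\geq(B+1)\,n(B)$ for all $B\geq B_0$.
\end{lemma}

\begin{proof}
The first inequality is clear. The family $\V:=\{U+h\mid U\in\U_B,\ 0\leq h\leq B\}$ is $2B$-viable; for (V2), begin with $\beta^h$. It has at least $(B+1)n(B)$ members, so it suffices to show $\V\subseteq\U_{2B}$.

Let $s_0\in K_{B_0}$ contain a deposit. By Definition~\ref{def:line}(iii), $s_0=s_1\omega\beta^i$ for some $i\geq0$. A plant string that ends with $\omega$ and looks like $s_1\omega$ reaches $q_0$, and has content $i$ by Lemmas~\ref{lem:viable}(i) and~\ref{lem:content}. Hence $R(Ps_0)=R(\epsilon)$.

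As $c(s_0)=0$, the string $Ps_0$ contains $\beta$. Delete one occurrence and call the result $w_1$. For $w\in P\ol{K_B}$ and $0\leq h\leq B$, the observation $w_1^hw$ stays in $\V$ and leads to $U(w)+h$. Now apply Lemma~\ref{lem:viable}(ii).
\end{proof}

\begin{theorem}\label{thm:gap}
For every line, exactly one of the following holds:
\[
m(B)=O(1),\qquad m(B)=\Theta(B),\qquad \limsup_{B\to\infty}m(B)/B^2>0.
\]
\end{theorem}

\begin{proof}
We may assume that $K_B\neq\emptyset$ for large $B$, and by (\ref{eq:poly}) replace $m$ with $z$. If no string of any $K_B$ contains a deposit, then $z(B)\leq2^{|Q|}$. Otherwise both parts of Lemma~\ref{lem:shift} apply, and they give $z(B)=\Theta(B)$ if $n$ is bounded.

So suppose that $n$ is unbounded. Then the largest span $D=D(B)$ in $\U_B$ is unbounded too. Put $B':=D+|Q|$. We shall prove
\begin{equation}\label{eq:gap}
n(B')\ \geq\ n(B)\ \geq\ D/|Q|.
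\end{equation}
Then $z(2B')\geq(B'+1)(B'-|Q|)/|Q|$ for arbitrarily large $B'$, which is the third alternative.

Observe first that an uncontrollable string, executed from a plant state occurring in $\U_B$, contains fewer than $|Q|$ deposits. Otherwise it would contain a cycle with a deposit, and no control could prevent overflow.

It follows that $R(\epsilon)$ has span less than $|Q|$, and that an observable event raises the span by less than $|Q|$. On the way to a set of span $D$, the span thus visits each interval $[i|Q|,(i+1)|Q|)$ with $0\leq i\leq D/|Q|$. This gives the second inequality of (\ref{eq:gap}).

For the first, let $\V$ consist of the sets $S+h$, where $S$ is a shape from $\U_B$ and $h\geq0$, such that no uncontrollable string leads from an element of $S+h$ to a content above $B'$. This family satisfies (V1), and it contains $S+h-1$ whenever it contains $S+h$ with $h\geq1$. By the observation it contains every shape $S$ from $\U_B$.

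Moreover, let $U\in\U_B$ have shape $S$, and let $\sigma$ be an observable producer event with $U\cdot\sigma\in\U_B$. Then $S\cdot\sigma\in\V$. Indeed, $S\cdot\sigma$ is a nonnegative shift of the shape of $U\cdot\sigma$, and executing $\sigma$ followed by an uncontrollable string from an element of $S$ gives content less than $D+|Q|$.

Hence any observation sequence that starts at $U$ and remains in $\U_B$ can be imitated in $\V$, starting at any $S+h\in\V$. To do so, drop its $\beta$'s. Instead, before each observable producer event and at the end, apply $\beta$ until the least content is 0. The imitation passes through the same shapes.

Apply this to a string given by (V2) for $\U_B$, keeping all its producer events. That string ends at an element of least content in its set, so the imitation ends at $(q_0,0)$. Thus $\V$ is $B'$-viable. Finally, $R(\epsilon)$ is its own shape, so the imitation of each $w\in P\ol{K_B}$ stays in $\V$. By Lemma~\ref{lem:viable}(ii), every shape from $\U_B$ occurs in $\U_{B'}$.
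\end{proof}

\section{Lines with Prescribed Growth}

\subsection{Construction from Counter Programs}

A {\it program} with $k\geq1$ counters is a finite directed graph of {\it locations}, with an initial location $\iota$ and a terminal location $\tau$. Each edge carries an instruction $\inc(l)$, $\dec(l)$ or $\test(l)$, where $1\leq l\leq k$. The edges leaving $\tau$ are exactly the selfloops $\dec(1),\dots,\dec(k)$, and the graph has a path from every location to $\tau$.

A {\it configuration} is a location together with a vector $v\in\mathbb Z^k$. A {\it run} starts at $(\iota,0)$ and follows edges. The instructions $\inc(l)$ and $\dec(l)$ change $v_l$ by $+1$ and $-1$ unconditionally, while $\test(l)$ can be passed only if $v_l=0$. A run is {\it successful} if it ends at $(\tau,v)$ with $v\geq0$. We use only programs whose successful runs keep all counters nonnegative.

The {\it height} of a successful run is its largest counter value. Let $Z(H)$ be the set of configurations on successful runs of height at most $H$, and put $A(H):=\{v\mid(\tau,v)\in Z(H)\}$.

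From a program we build a line. Besides $u$, the producer has controllable events $\chi,\omega$ and an uncontrollable event $\mu$. Give each location a cyclic list of {\it options}. These are its outgoing edges and, at $\tau$, also $k$ {\it probes} numbered $1,\dots,k$. The producer has the state $q_0$, a state $(e,i)$ for each option $e$ and each {\it track} $i\in[0,k]$, and some intermediate states. Its transitions are as follows.

(i) Event $\mu$ leads from $(e,i)$ to $(e^+,i)$, where $e^+$ follows $e$ in its list.

(ii) If $e$ is probe $l$, event $\omega$ leads from $(e,0)$ and from $(e,l)$ to $q_0$.

(iii) Let $e$ be an edge, and $e'$ the first option of its target. The {\it moves} $(i,i',a)$ of $e$ are
\[
\begin{array}{ll}
\inc(l): & (l,l,1),\ \text{and }(i,i,0)\text{ for all }i\neq l;\\
\dec(l): & (l,l,0),\ \text{and }(i,i,1)\text{ for all }i\neq l;\\
\test(l): & (0,l,0),\ \text{and }(i,i,0)\text{ for all }i.
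\end{array}
\]
For each move there is a path from $(e,i)$ to $(e',i')$ labeled
\begin{equation}\label{eq:block}
\chi\,u^{i'}\,\mu\,u^{k-i'+a}\,\mu .
\end{equation}

(iv) Let $e_0$ be the first option of $\iota$. For each track $i'$ there is a path from $q_0$ to $(e_0,i')$ labeled (\ref{eq:block}), with $a=0$.

Paths from the same state share their common prefixes and otherwise use new intermediate states. The producer is then deterministic. It is nonblocking because each track can be followed to $\tau$ and ended by a probe. Each path (\ref{eq:block}) makes $k+a$ deposits and is observed as $\chi\mu\mu$; we call this observation a {\it block}.

With the convention $v_0=0$, write
\[
\langle e,v,h\rangle:=\{((e,i),\,h+v_i)\mid 0\leq i\leq k\}.
\]
The effect of an observation is read off from the moves.
\begin{itemize}
\item A block takes $\{(q_0,h)\}$ to $\langle e_0,0,h+k\rangle$.
\item If $e$ is an edge that the program can follow from $v$, with result $v'$, a block takes $\langle e,v,h\rangle$ to $\langle e',v',h'\rangle$. Here $h'=h+k+1$ for a decrement, and $h'=h+k$ otherwise.
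\item If $e$ carries $\test(l)$ and $v_l\neq0$, a block puts two different contents at state $(e',l)$.
\item If $e$ is probe $l$, then $\langle e,v,h\rangle\cdot\omega=\{(q_0,h),(q_0,h+v_l)\}$.
\end{itemize}
Occurrences of $\beta$ only shift these sets.

\begin{lemma}\label{lem:sim}
For the line built from a program, let $B\geq k+1$ and $H:=B-k-1$.

(i) Let $w\in P\ol{K_B}$ and $U(w)=\langle e,v,h\rangle$. The edges executed in $w$ after its last $\omega$ (all of them, if there is no $\omega$) form an initial part of a successful run of height at most $B$, and they lead to the vector $v$.

(ii) If moreover $e$ is probe $l$, then $w\omega\in P\ol{K_B}$ if and only if $v_l=0$.

(iii) $|Z(H)|\leq n(B)=O(1+|Z(B)|)$, and $\ell_\omega(B)\geq|A(H)|$.
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:content}, no uncertainty set has two contents at one state. So each $\omega$ in the closed loop leads to a singleton, and each completed test is one that the program passes. The executed edges therefore form a run leading to $v$.

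Since the closed loop is nonblocking, $w$ extends in $P\ol{K_B}$, without $\omega$, to a set $\langle e^*,v^*,h^*\rangle$ with $e^*$ an option of $\tau$. From there, the element on track $l\geq1$ can reach $q_0$ only through probe $l$, at a time when counter $l$ is 0. Counters only decrease at $\tau$, so $v^*_l\geq0$ for each $l$. The extended run is thus successful. Its counter values are differences of contents in $[0,B]$, so its height is at most $B$.

(ii) Necessity follows from Lemma~\ref{lem:content}. For sufficiency, add to $\U_B$ the singletons $\{(q_0,b)\}$, $0\leq b\leq B$. The family remains $B$-viable, and $w\omega$ stays in it.

(iii) Every set in $\U_B$ is a singleton at $q_0$, a set $\langle e,v,h\rangle$, or a shift of $U\cdot\chi$ or $U\cdot\chi\mu$ for a set $U\in\U_B$ of one of these two kinds. With (i), this gives the upper bound on $n(B)$.

For the lower bounds assume $Z(H)\neq\emptyset$. Let $\V$ consist of the following sets:
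\begin{itemize}
\item $\{(q_0,0)\}$;
\item $\langle e,v,h\rangle$, where $0\leq h\leq k+1$ and $e$ is an option of a location $\lambda$ with $(\lambda,v)\in Z(H)$;
\item $U\cdot\chi$ and $U\cdot\chi\mu$, where $U=\{(q_0,0)\}$, or $U=\langle e,v,0\rangle$ and some successful run of height at most $H$ follows $e$ from $v$.
\end{itemize}
All contents lie in $[0,B]$, and (V1) holds. To complete an element other than $(q_0,0)$ as in (V2), first finish its block, if any, arriving on a track $i$. Withdraw until $h=0$, and do so again after every later block. Follow the rest of a successful run of height at most $H$, staying on track $i$. At $\tau$, put $l=\max(i,1)$, decrement counter $l$ to 0, and execute probe $l$. This ends at $(q_0,0)$, so $\V$ is $B$-viable.

By Lemma~\ref{lem:viable}(ii), the closed loop can follow every successful run of height at most $H$ in this way. Distinct configurations give distinct shapes, so $n(B)\geq|Z(H)|$.

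Finally let $v,v'\in A(H)$ with $v_l<v'_l$, and let $e$ be the first option of $\tau$. Take observations that stay in $\V$ and lead to $\langle e,v,0\rangle$ and $\langle e,v',0\rangle$. Continue both with $v_l$ executions of $\dec(l)$, each followed by $\beta^{k+1}$, and then select probe $l$. Both stay in $\V$, and in both the plant can execute $\omega$ on track 0. By (ii) and Lemma~\ref{lem:viable}(i), $\omega$ must be enabled in the first case and disabled in the second. So a local controller for $\omega$ reaches different states for different vectors of $A(H)$.
\end{proof}

The next lemma supplies programs with a chosen rate of growth.

\begin{lemma}\label{lem:growth}
Let $d\geq1$ be an integer, and let $g$ be an integer function with $0\leq g(j)\leq dj$ for $j\geq1$, computable from $j$ in binary in space $O(\sqrt j)$. Put $F(H):=\max\{2^{g(j)}\mid 2\leq2^j\leq H\}$. There are a line with events $u,\beta,\chi,\mu,\omega$ and a constant $\kappa$ such that, for all large $B$,
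\begin{gather}
F(B/\kappa)\ \leq\ \ell_\omega(B)\ \leq\ \kappa\,\big(F(B)+\log B\big), \label{eq:ell}\\
\kappa^{-1}B\,\big(B+F(B/\kappa)\big)\ \leq\ m(B)\ \leq\ \kappa\,B\,\big(B+F(B)\big). \label{eq:m}
\end{gather}
\end{lemma}

Its proof is given at the end of the next subsection.

\subsection{Main Result}

Call a real number {\it limsup-computable} if it is the upper limit of a computable sequence of rationals. These are the $\Pi_2$ reals of \cite{ZW01}. They include all computable reals and some uncomputable ones.

\begin{theorem}\label{thm:main}
Let $\gamma\geq0$ be real.

(i) There are a line and a controllable event $\alpha$ such that $\ell_\alpha$ has exponent $\gamma$ if and only if $\gamma$ is limsup-computable.

(ii) There is a line such that $m$ has exponent $\gamma$ if and only if $\gamma$ is limsup-computable and $\gamma\in\{0,1\}\cup[2,\infty)$.

(iii) If $\gamma>0$ can be approximated to within $2^{-i}$ in space polynomial in $i$, then some line has
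\[
\ell_\omega(B)=\Theta(B^{\gamma}),\qquad m(B)=\Theta\big(B^{1+\max(1,\gamma)}\big).
\]
In each part, lines with five events suffice.
\end{theorem}

\begin{proof}
First we show necessity in (i) and (ii). For given $B$ there are finitely many families of subsets of $Q\times[0,B]$, and viability is decidable. So Lemma~\ref{lem:viable} effectively yields a recognizer of $\ol{K_B}$. Condition (\ref{eq:loc}) can be checked for a given automaton by a product construction, so $\ell_\alpha$ and $m$ are computable functions. Their exponents are finite by Theorem~\ref{thm:poly}. Approximating the quotients of logarithms to within $1/B$ shows that the exponents are limsup-computable. The further restriction in (ii) follows from Theorem~\ref{thm:gap}.

Next we show sufficiency. Let $\gamma=\limsup\gamma_i$ for a computable rational sequence $\gamma_1,\gamma_2,\dots$, and put $d:=\lceil\gamma\rceil+1$. We may assume $0\leq\gamma_i\leq d$. Fix a Turing machine that prints the sequence, finishing at most one term per step. Let $i(j)$ be the number of terms finished within $\lfloor\sqrt j\rfloor$ steps, and put $\gamma_0:=0$ and
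\[
g(j):=\lfloor j\,\gamma_{i(j)}\rfloor .
\]
This function is computable in space $O(\sqrt j)$. The index $i(j)$ is nondecreasing and takes every positive value, so $\limsup g(j)/j=\gamma$. Hence $\limsup_{J}\max_{j\leq J}g(j)/J=\gamma$, which says that $F$ has exponent $\gamma$.

By (\ref{eq:ell}) and (\ref{eq:m}), $\ell_\omega$ has exponent $\gamma$ and $m$ has exponent $1+\max(1,\gamma)$. This proves (i), and applying it to $\gamma-1$ proves (ii) for $\gamma\geq2$. For the exponents 0 and 1, take producers consisting of one cycle, labeled $\chi\omega$ and $\chi u\omega$ respectively. The first makes no deposits. The second has spans at most 1 and $\chi u\omega\beta\in K_1$, so Lemma~\ref{lem:shift} gives linear growth.

For (iii), let $g(j):=\lfloor j\tilde\gamma_j\rfloor$, where $\tilde\gamma_j\geq0$ approximates $\gamma$ to within $1/j$ and is computed in space polynomial in $\log j$. Then $g(j)=\gamma j+O(1)$ and $F(B)=\Theta(B^\gamma)$. Apply Lemma~\ref{lem:growth}.
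\end{proof}

Part (iii) covers all positive algebraic numbers and $\pi$. For example, there is a line whose smallest monolithic supervisor has $\Theta(B^{1+\sqrt2})$ states, while its smallest local controller for $\omega$ has $\Theta(B^{\sqrt2})$ states. By Theorem~\ref{thm:gap}, the second order is impossible for the smallest monolithic supervisor of any line.

\begin{corollary}\label{cor:undec}
Fix an integer $d\geq2$. No algorithm distinguishes the lines with $m(B)=O(B)$ from the lines with $\ell_\omega(B)=\Omega(B^d)$. In particular, it is undecidable whether a given line has local controllers of size $O(B)$ for all controllable events.
\end{corollary}

To prove the corollary and Lemma~\ref{lem:growth}, we need to run Minsky machines \cite{Min67} as programs. Such a machine is deterministic and has nonnegative counters. An instruction either increments a counter, or branches on whether it is zero and decrements it if it is not. We translate the zero branch by $\test(l)$. Using an auxiliary counter $l^*$, which is 0 between instructions, we translate the other branch by
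\begin{equation}\label{eq:branch}
\dec(l)\ \big(\dec(l)\,\inc(l^*)\big)^*\ \test(l)\ \big(\dec(l^*)\,\inc(l)\big)^*\ \test(l^*),
\end{equation}
where a starred bracket denotes a cycle in the graph. The tests force each cycle to be taken exactly $v_l-1$ times. So (\ref{eq:branch}) can be traversed if and only if $v_l\geq1$. The traversal is then unique, takes $O(v_l)$ steps, keeps the counters nonnegative, and has the net effect of one decrement.

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
Given a Minsky machine, form a program with a new initial location that offers two choices. One leads directly to $\tau$ by $\test(1)$. The other simulates the machine from zero counters and, if it halts, increments $d$ new counters arbitrarily and goes to $\tau$. Delete the locations that have no path to $\tau$.

If the machine does not halt, then $|Z(B)|\leq2$. So $m(B)=O(B)$, by Lemmas~\ref{lem:sim}(iii) and~\ref{lem:shift} and Theorem~\ref{thm:poly}. If it halts, then $|A(H)|\geq H^d$ for large $H$, so $\ell_\omega(B)=\Omega(B^d)$. Halting of Minsky machines is undecidable \cite{Min67}.
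\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Put $g_l(j):=\lfloor(g(j)+l-1)/d\rfloor$ for $1\leq l\leq d$. These numbers are at most $j$, they sum to $g(j)$, and each is a nondecreasing function of $g(j)$.

We use the standard simulation of a Turing machine by counters that hold the two halves of its tape as integers \cite{Min67,FMR68}. It turns a halting computation in space $S$ into a computation of a Minsky machine with $2^{O(S)}$ steps and counter values $2^{O(S)}$. The program has three stages.

{\it Stage 1)} A loop of increments sets a counter to an arbitrary value $j\geq1$.

{\it Stage 2)} A Minsky machine, translated as above, computes $g_1(j),\dots,g_d(j)$ into separate counters, keeps $j$, and clears its work counters. After translation this takes $2^{O(\sqrt j)}$ steps.

{\it Stage 3)} For each $l\leq d$, let $l'$ be the counter holding $g_l(j)$. Counter $l$, so far unused, is set to $2^{g_l(j)}$ by
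\begin{align*}
\inc(l)\ \Big(&\dec(l')\ \big(\dec(l)\,\inc(l^*)\,\inc(l^*)\big)^*\ \test(l)\\
&\big(\dec(l^*)\,\inc(l)\big)^*\ \test(l^*)\Big)^*\ \test(l').
\end{align*}
In the same way a spare counter is set to $2^j$, using up $j$. The spare counter is then cleared by a loop of decrements and a test, which leads to $\tau$.

In Stages 2 and 3 the tests force every choice. So for each $j$ there is exactly one run up to the first arrival at $\tau$, and it keeps all counters nonnegative. Its height is at least $2^j$, and it has at least $2^j$ distinct configurations. Its length and height are at most $\kappa_02^j$, for a constant $\kappa_0$. It arrives with the vector
\[
N(j):=(2^{g_1(j)},\dots,2^{g_d(j)},0,\dots,0).
\]
Its successful extensions visit exactly the box $0\leq v\leq N(j)$ at $\tau$. This box has between $2^{g(j)}$ and $2^{d+g(j)}$ points, and the boxes are nested in the order of $g(j)$. Hence, for large $H$,
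\begin{gather*}
F(H/\kappa_0)\ \leq\ |A(H)|\ \leq\ 2^dF(H),\\
\max\{|A(H)|,\ H/(2\kappa_0)\}\ \leq\ |Z(H)|\ =\ O\big(H+F(H)\big).
\end{gather*}

Lemma~\ref{lem:sim}(iii) now gives the lower bound in (\ref{eq:ell}), and bounds $n(B)$ on both sides. For large $B$ the closed loop follows a successful run and so makes deposits. Thus Lemma~\ref{lem:shift}, monotonicity of $z$, and (\ref{eq:poly}) give (\ref{eq:m}).

It remains to build a small local controller for $\omega$. It ignores $\beta$. From $\chi$, $\mu$ and $\omega$ it keeps track of the current option and the position within a block, which takes a bounded number of states. In Stage 1 it counts $j$, and it stores this value through Stages 2 and 3 without following the other counters. On arrival at $\tau$ it replaces $j$ by $N(j)$, and then applies the observed decrements. It enables $\omega$ exactly when the current option is a probe $l$ with $v_l=0$, and it restarts after $\omega$.

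By Lemma~\ref{lem:sim}(i), in the closed loop the stored count is at most $\log_2B$ and the stored vector lies in $A(B)$. Transitions that would leave these ranges never occur and may be set arbitrarily. By Lemmas~\ref{lem:sim}(ii) and~\ref{lem:viable}(i), the controller satisfies (\ref{eq:loc}). It has $O(\log B+|A(B)|)$ states, which is the upper bound in (\ref{eq:ell}).
\end{proof}

\section{Conclusions}

We have studied how partial-observation controllers for a fixed plant grow with the capacity of buffers that are marked when empty. The growth is always polynomial, and the number of uncertainty sets gives the size of the smallest monolithic supervisor up to a constant factor. For lines with an unobservable deposit we have found all exponents. Every nonnegative limsup-computable real occurs for a local controller, while monolithic supervisors omit exactly those in $(0,1)$ and $(1,2)$. Linear growth is undecidable, although a bounded difference between the contents of lookalike strings guarantees it. It remains open which tuples of exponents the local controllers of one plant can have together, and which exponents occur when every buffer level is marked, since Lemma~\ref{lem:content} uses the return to an empty buffer.

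\end{document}
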